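# Exact Global Stability Analysis of a Mass-Spring System subject to Stribeck Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mass is pulled through a spring at constant speed, against viscous friction and a set-valued Stribeck friction. Barreau, Tarbouriech and Gouaisbaut gave matrix inequalities that are sufficient for steady sliding to be globally asymptotically stable. We give a necessary and sufficient condition, for all parameters of their Gaussian model and for a class of concave-convex friction curves containing it. Two intermediate results are combined. The first reduces global stability to the convergence of one trajectory, and the second compares different speeds by a dilation. The main result states that global stability fails on a single, possibly empty, interval of speeds. For the Gaussian model, we determine exactly when this interval extends beyond linear instability, and we estimate its upper end within a factor $2+o(1)$ at weak damping. On the benchmark example, the certified threshold drops from $9.59$ to $1.584$ m/s, and all speeds up to $0.11$ m/s are certified too.

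## 1. Introduction

When friction decreases with velocity, a body driven at constant speed may alternate between sticking and slipping [2]. A basic question is to find the speeds at which no initial condition leads to a sustained oscillation. Linearization does not answer it, because stable sliding can coexist with stick-slip.

For a friction force that drops at once from a static to a kinetic value, the critical speed is classical [3]. For Stribeck curves, averaging and local bifurcation analysis give approximations [4, 5, 6], and a rigorous test for stick-slip is known when the damping and the nonlinearity are small [7]. Global phase portraits have been obtained for a piecewise polynomial law [8]. Recent results bound the number of limit cycles of continuous Liénard systems under shape or degree conditions [9, 10], but they do not treat sticking.

The closest work is [1]. Its Theorem 3 proves global stability whenever matrix inequalities place an ellipsoidal attractor inside an ellipsoidal estimate of the basin of attraction. In its example this certifies speeds from $9.59$ m/s upward, whereas simulations suggest a threshold near $1.45$ m/s. Global stability at very low speed is observed there but not proved.

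This paper gives an exact condition, for friction curves satisfying Assumption 2 below. No smallness is required, and the mass may stick or move backward.

- Steady sliding is globally asymptotically stable if and only if it attracts the trajectory that leaves the stick phase.
- The speeds at which this fails form an interval, which does not change when a constant is added to the dry friction level.
- For the Gaussian law of [1], two explicit constants separate three regimes. In two of them the interval is explicit. In the third, its upper end is characterized exactly and bounded in closed form. It grows like $k_v^{-2/3}$ as the viscous coefficient $k_v$ tends to zero.

The tools come from the classical theory of Liénard equations and are credited where they are used. To our knowledge, these three conclusions are new.

Section 2 states the model and the problems. Section 3 characterizes the existence of periodic orbits, and Section 4 studies how it depends on the speed. Section 5 contains the main result, Section 6 revisits the example of [1], and Section 7 concludes.

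**Notation.** GAS and GES mean globally asymptotically stable and globally exponentially stable. Periodic orbits are nonconstant. The map $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}(0)=[-1,1]$, and $\Gamma$ is Euler's Gamma function.

## 2. Model description and problem formulation

### 2.1. Physical setup

A mass $m$ with velocity $v$ is attached to a spring of stiffness $k$, whose other end moves at speed $v_{ref}$. With $-kz$ the spring force, the motion obeys

$$
m\dot v\in -F(v)-kz,\qquad \dot z=v-v_{ref},\qquad F(v)=k_vv+f(|v|)\operatorname{Sign}(v). \tag{1}
$$

The model of [1] is the *Gaussian law*

$$
f(v)=F_C+\Delta\, e^{-v^2/v_s^2}, \tag{2}
$$

where $F_C=\mu_Cmg$, $\Delta=(\mu_S-\mu_C)mg$ and $v_s$ are positive. The following assumptions hold throughout.

**Assumption 1.** The constants $m$, $k$, $k_v$ and $v_{ref}$ are positive.

**Assumption 2.** The function $f\in C^1([0,\infty))$ is positive and nonincreasing. For some $v_m\ge0$, its derivative $f'$ is decreasing and strictly convex on $[0,v_m]$, and strictly increasing on $[v_m,\infty)$.

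Law (2) satisfies Assumption 2 with $v_m=v_s/\sqrt2$, since $f'''$ has the sign of $3v_s^2-2v^2$. Direct differentiation shows that $F_C+\Delta e^{-(v/v_s)^\delta}$ with $1\le\delta\le2$, and $F_C+\Delta/(1+v^2/v_s^2)$, satisfy it too.

In general we put $F_C=\lim_{v\to\infty}f(v)$. In equalities and inequalities, $F(0)$ denotes the right limit $f(0)$. Note that $F'(v)\to k_v$ as $v\to\infty$. Hence either $F'(v_m)\ge0$ and $F$ is strictly increasing on $[0,\infty)$, or

$$
\{v>0: F'(v)<0\}=(v_1,v_2),\qquad 0\le v_1\le v_m<v_2<\infty .
$$

Statements involving $v_1$ or $v_2$ refer to the second case.

### 2.2. Problem statement

Take $t\sqrt{k/m}$ as the new time, and set $x=v$, $y=-z\sqrt{k/m}$, $a=v_{ref}$ and $\Phi=F/\sqrt{km}$. Then (1) becomes

$$
\dot x\in y-\Phi(x),\qquad \dot y=a-x. \tag{3}
$$

Its only equilibrium is $P=(a,\Phi(a))$. We call $B=(0,\Phi(0))$ the *break-away point*, and the solution starting at $B$ the *break-away trajectory*.

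**Problem 1.** For a given speed, find a necessary and sufficient condition for $P$ to be GAS.

**Problem 2.** Describe the set of all speeds at which $P$ is GAS.

Forward slip is governed by the $C^1$ system

$$
\dot x=y-\Phi(x),\qquad \dot y=a-x,\qquad x\ge0. \tag{4}
$$

For $\eta\in\mathbb R$, the function $E_\eta=\frac12(x-a)^2+\frac12(y-\eta)^2$ satisfies, wherever $x\ne0$,

$$
dE_\eta=(a-x)(\Phi(x)-\eta)\,dt=(\Phi(x)-\eta)\,dy. \tag{5}
$$

We will also use five elementary properties.

**(P1)** The map $x\mapsto\Phi(x)+Lx$ is maximal monotone for large $L$. So solutions of (3) exist and are unique in forward time. On bounded time intervals they are Lipschitz in the initial state and in $a$. Since (3) is a Hurwitz linear system with a bounded input, the error $\varepsilon=(x,y)-P$ satisfies $\|\varepsilon(t)\|\le C_1e^{-\beta t}\|\varepsilon(0)\|+C_2$ for some positive $C_1,C_2,\beta$.

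**(P2)** A solution that meets the stick segment $S=\{0\}\times[-\Phi(0),\Phi(0)]$ moves up along it to $B$ and then enters $x>0$. The other points of the line $x=0$ are crossed transversally, rightward above $S$ and leftward below it.

**(P3)** Solutions of (4) satisfy $\ddot x+\Phi'(x)\dot x+x=a$. Along a nonconstant solution, a critical point of $x$ is therefore a strict minimum with $x<a$ or a strict maximum with $x>a$.

**(P4)** A bounded forward or backward half-trajectory of (4) on which $x-a$ keeps its sign tends to $P$. Indeed $y$ is monotone, hence constant on the limit set, which forces $x=a$ and then $y=\Phi(a)$. If $|\Phi'(a)|<2$, nearby solutions turn around $P$, so there is no nonconstant half-trajectory of this kind.

**(P5)** A periodic orbit is a Jordan curve on which $x$ has mean value $a$. The transversal crossings of a Jordan curve with a line alternate in direction along that line. So the orbit meets $x=a$ exactly twice, once above $P$ and once below. Likewise, if it avoids $S$ and enters $x<0$, it meets $x=0$ exactly twice and surrounds $S$.

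## 3. Periodic Orbit Characterization

We first show that periodic orbits are the only obstruction to global stability.

**Lemma 1.** *The point $P$ is GAS if and only if (3) has no periodic orbit. If $P$ is GAS and $\Phi'(a)>0$, it is GES.*

**Proof.** A periodic orbit clearly prevents GAS. Suppose there is none. By the Poincaré–Bendixson theorem for planar inclusions [11, §13], the limit set of a bounded forward trajectory contains an equilibrium or a periodic orbit. So every such limit set contains $P$.

The point $P$ is locally asymptotically stable in forward or in backward time. This follows by linearization if $\Phi'(a)\ne0$. If $\Phi'(a)=0$, it holds because the local return map has no fixed point. In the backward case, $P$ could not lie in the forward limit set of another trajectory. Hence $P$ is stable and attracts all trajectories.

Let now $\Phi'(a)>0$. For a large enough $T$, every solution satisfies $\|\varepsilon(T)\|\le\|\varepsilon(0)\|/2$. This follows from (P1) for $\|\varepsilon(0)\|\ge4C_2$, from linearization for small $\|\varepsilon(0)\|$, and from uniform attraction on the remaining compact set. Iteration and the Lipschitz dependence on $[0,T]$ give GES. $\square$

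Let $0\le\xi<a$ and $\Psi\in C^1([\xi,\infty))$. We say that $\Psi$ has a *loop at $\xi$* if the solution of

$$
\dot x=y-\Psi(x),\qquad \dot y=a-x,\qquad (x,y)(0)=(\xi,\Psi(\xi))
$$

returns to the line $x=\xi$ at a positive time. This solution first enters $x>\xi$, because $\ddot x(0)=a-\xi>0$. The next lemma uses a loop as a barrier, as in the theory of rotated vector fields [12].

**Lemma 2.** *Suppose that $\Psi$ has a loop at $\xi$ and that*

$$
(x-a)\big(\Psi(x)-\Phi(x)\big)\ge0\qquad\text{for all }x\ge\xi. \tag{6}
$$

*Then the break-away trajectory of (3) does not tend to $P$. If moreover $\Phi'(a)>0$, system (4) has a periodic orbit.*

**Proof.** Let $T$ be the first return time. Then $y(T)\le\Psi(\xi)\le\Phi(\xi)$. The loop and the segment $\{\xi\}\times[y(T),\Psi(\xi)]$ form a clockwise Jordan curve. It bounds a closed topological disc $K\subset\{x\ge\xi\}$, whose only possible corner, at $(\xi,y(T))$, is convex.

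Extend $\Phi|_{[0,\infty)}$ to a $C^1$ function on $\mathbb R$, and let $X=(y-\Phi(x),a-x)$ be the resulting field. On the loop, an outward normal is $(x-a,\,y-\Psi(x))$. Its inner product with $X$ is the left side of (6). On the segment, $y-\Phi(\xi)\le0$. Thus $-X$ lies in the tangent cone of $K$ at every boundary point. By Nagumo's theorem [13], $K$ is backward invariant under $X$. So is its interior, since the flow maps are homeomorphisms.

An invariant disc contains an equilibrium, so $P\in K$. Condition (6) gives $\Psi(a)=\Phi(a)$, so $P$ is not on the loop, and $P\in\operatorname{int}K$.

The interior of $K$ lies in $x>0$, where the solutions of (3) are those of $X$. A solution of (3) that is in $\operatorname{int}K$ at some time has therefore been there at all earlier times. Since $B\notin\operatorname{int}K$, the first claim follows.

If $\Phi'(a)>0$, then $P$ is stable, so it is not in the backward limit set of any other point of $K$. By the classical Poincaré–Bendixson theorem, such a limit set is a periodic orbit in $K$. $\square$

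The following theorem solves Problem 1 for $a\ge v_2$. The main difficulty is to exclude a large periodic orbit that surrounds the stick segment while the break-away trajectory converges.

**Theorem 1.** *Let $a\ge v_2$. The following statements are equivalent.*

1. *The point $P$ is GAS.*
2. *The break-away trajectory tends to $P$.*
3. *The function $\Phi$ has no loop at any $\xi\in[0,a)$.*

**Proof.** Clearly 1 implies 2, and 2 implies 3 by Lemma 2 with $\Psi=\Phi$. By Lemma 1, it remains to produce a loop from a periodic orbit $\mathcal C$.

If $\mathcal C$ lies in $x>0$, it is a loop at its smallest abscissa. If it meets $S$, it contains $B$, and $\Phi$ has a loop at $0$. So assume that $\mathcal C$ avoids $S$ and enters $x<0$. By (P5) it surrounds $B$. Let $\gamma$ be the solution of (4) through $B$. In both time directions, $\gamma$ enters $x>0$ and stays inside $\mathcal C$ as long as $x>0$.

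*Step 1: the shape of $\gamma$.* By (5), $E_{\Phi(a)}$ decreases in $x>a$ and in $x<0$. Its total variation along $\mathcal C$ is zero, so $\Phi(x_0)>\Phi(a)$ for some $x_0\in(0,a)$.

In forward time, $x$ and $y$ increase along $\gamma$ while $x<a$. By (P4), $\gamma$ either reaches $x=a$ or tends to $P$. It passes the abscissa $x_0$ with $y>\Phi(x_0)>\Phi(a)$, so it reaches a point $(a,y_3)$ with $y_3>\Phi(a)$.

In backward time, $\gamma$ cannot tend to $P$ with $x-a$ of constant sign. This follows from stability if $\Phi'(a)>0$, and from (P4) if $\Phi'(a)=0$. So it crosses $x=a$ at some $y_2<\Phi(a)$, and before that at some $y_1>\Phi(a)$. Let $\gamma_0$ be the arc

$$
(a,y_1)\longrightarrow(a,y_2)\longrightarrow B\longrightarrow(a,y_3).
$$

*Step 2: $y_3>y_1$.* Take $\eta=\min_{x\ge0}\Phi(x)>0$. We compare the variations of $E_\eta$ along $\mathcal C$ and $\gamma_0$, in the manner of Levinson and Smith [14].

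- In $x<0$ we have $\Phi<0<\eta$ and $dy>0$. This part of $\mathcal C$ makes a negative contribution.
- In $0\le x\le a$, each curve consists by (P3) of one graph $y(x)$ above the graph of $\Phi$ and one below it. Each graph contributes
$$
\int_0^a\frac{(a-x)(\Phi(x)-\eta)}{|y(x)-\Phi(x)|}\,dx .
$$
The numerator is nonnegative, and the denominator is larger on $\mathcal C$. So $\mathcal C$ contributes no more than $\gamma_0$.
- In $x\ge a$, each curve is a graph $x(y)$ and contributes $-\int(\Phi(x(y))-\eta)\,|dy|$. The arc of $\mathcal C$ covers a larger range of $y$ and lies to the right of that of $\gamma_0$. Since $\Phi-\eta$ is nonnegative and increasing on $[a,\infty)$, again $\mathcal C$ contributes no more than $\gamma_0$.

Adding these contributions gives

$$
0=\oint_{\mathcal C}dE_\eta<\int_{\gamma_0}dE_\eta=\tfrac12(y_3-\eta)^2-\tfrac12(y_1-\eta)^2 .
$$

As $y_1,y_3>\Phi(a)\ge\eta$, we obtain $y_3>y_1$.

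*Step 3: return to $x=0$.* After $(a,y_3)$, the solution $\gamma$ passes outside its earlier arc in $x>a$. By (P4) it returns to $x=a$, below $y_2$. It then stays below its earlier arc from $(a,y_2)$ to $B$, so $x$ decreases. By (P4) it reaches $x=0$ in finite time. Thus $\Phi$ has a loop at $0$. $\square$

**Remark 1.** For $a>v_2$, let $\mathcal D_a$ be the open disc with center $P$ and radius $a-v_2$. It lies in the basin of $P$, by (5) with $\eta=\Phi(a)$ and LaSalle's principle. So $P$ is GAS if and only if the break-away trajectory enters $\mathcal D_a$ in finite time. Otherwise a loop exists, which is also a certificate on a finite time interval.

## 4. Dependence on the Reference Speed

### 4.1. Low and high speeds

The next lemma adapts to (3) the classical criterion on the odd part of a Liénard characteristic [15, 16]. Its proof uses Filippov's change of variable [16].

**Lemma 3.** *If $F(a+r)>F(a-r)$ for all $r\in(0,a]$, then $P$ is GAS.*

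**Proof.** Since $\Phi<0$ on $x<0$, the number $\Phi(a+r)$ exceeds every value of $\Phi(a-r)$ for all $r>0$. Suppose that a periodic orbit meets $x=a$ at heights $y_l<y_u$. On its right and left arcs, write $(x-a)^2/2$ as a function $q_\pm(y)$. Almost everywhere on $(y_l,y_u)$,

$$
q_\pm'\in\Phi\big(a\pm\sqrt{2q_\pm}\big)-y .
$$

By upper semicontinuity, $q_+-q_-$ is strictly increasing near each of its zeros in $(y_l,y_u)$. It therefore cannot pass from positive to negative values.

Near either endpoint, the inverse functions solve $Y_\pm'(q)=1/(\Phi(a\pm\sqrt{2q})-Y_\pm)$ with a common initial value. The right sides are Lipschitz in $Y$, and the one with the plus sign is smaller for $q>0$. Hence $Y_+<Y_-$ for small $q>0$. This gives $q_+>q_-$ near $y_l$ and $q_+<q_-$ near $y_u$, a contradiction. Lemma 1 concludes. $\square$

**Lemma 4.** *The point $P$ is GAS if $0<a\le v_1$, and also if $a>\bar v$, where*

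$$
\bar v=\max_{0\le v\le v_2}\Big(v+\frac{f(v)-F_C}{2k_v}\Big). \tag{7}
$$

**Proof.** We check the hypothesis of Lemma 3. Let $a\le v_1$. The function $g(v)=F'(\min\{v,v_m\})$ is convex, is not affine on $[a-r,a]$, and satisfies $g\le F'$. Hence

$$
F(a+r)-F(a-r)\ge\int_{a-r}^{a+r}g>2r\,g(a)=2rF'(a)\ge0 .
$$

Let $a>\bar v$, and put $v=a-r$. If $v\ge v_2$, the inequality holds because $F$ increases on $[v_2,\infty)$. Otherwise, (7) gives

$$
F(a+r)-F(v)\ge2k_v(a-v)-(f(v)-F_C)>0.\qquad\square
$$

### 4.2. Intermediate speeds

Translating the friction curve does not order the damping coefficients at two speeds, since $F'$ need not be monotone. A dilation centered at $v_m$ does order them. Massera [17] used dilations centered at the equilibrium to compare orbits of one system. Here the dilation moves the equilibrium and compares two systems.

**Theorem 2.** *Suppose that $P$ is not GAS at a speed $a\ge v_2$. Then the equilibrium is not GAS at any speed $\tilde a\in(v_m,a)$.*

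**Proof.** By Theorem 1, $\Phi$ has a loop $(x(t),y(t))$ at some $\xi\in[0,a)$. Put

$$
\lambda=\frac{\tilde a-v_m}{a-v_m}\in(0,1),\qquad H(x)=v_m+\lambda(x-v_m).
$$

Then $H(a)=\tilde a$ and $0\le H(\xi)<\tilde a$. Define

$$
\tilde x=H(x),\qquad \tilde y=\Phi(\tilde a)+\lambda\big(y-\Phi(a)\big),\qquad \Psi(s)=\Phi(\tilde a)+\lambda\big(\Phi(H^{-1}(s))-\Phi(a)\big),
$$

for $s\ge H(\xi)$. These functions satisfy $\dot{\tilde x}=\tilde y-\Psi(\tilde x)$ and $\dot{\tilde y}=\tilde a-\tilde x$. So $\Psi$ has a loop at $H(\xi)$ for the speed $\tilde a$.

The point $s$ lies between $v_m$ and $H^{-1}(s)$. Since $\Phi'$ decreases up to $v_m$ and increases afterward,

$$
\Psi'(s)=\Phi'(H^{-1}(s))\ge\Phi'(s).
$$

Together with $\Psi(\tilde a)=\Phi(\tilde a)$, this gives (6) at the speed $\tilde a$. Lemma 2 concludes. $\square$

## 5. Global Asymptotic Stability Analysis

### 5.1. The exact set of speeds

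Combining Theorems 1 and 2 solves Problems 1 and 2.

**Theorem 3.** *Under Assumptions 1 and 2, system (1) has the following properties.*

1. *The equilibrium is GAS if and only if the solution of*
$$
m\ddot v+F'(v)\dot v+k(v-v_{ref})=0,\qquad v(0)=\dot v(0)=0, \tag{8}
$$
*stays positive for $t>0$ and tends to $v_{ref}$. If it is GAS and $F'(v_{ref})>0$, it is GES.*
2. *If $F'(v_m)\ge0$, the equilibrium is GAS at every speed.*
3. *If $F'(v_m)<0$, there is a critical speed $v^*\in[v_2,\bar v]$, with $\bar v$ given by (7), such that the equilibrium is GAS for*
$$
v_{ref}\in(0,v_1]\cup(v^*,\infty),
$$
*and a periodic orbit exists for every $v_{ref}\in(v_1,v^*)$. If $v^*>v_2$, a periodic orbit also exists for $v_{ref}=v^*$.*

**Proof.** Item 2 follows from Lemma 3.

For item 1, note that (8) is (4) started at $B$, in the original time. If its solution returns to $0$, then $\Phi$ has a loop, and the break-away trajectory does not tend to $P$, by Lemma 2. Otherwise its solution gives the break-away trajectory. So the condition in item 1 says that the break-away trajectory tends to $P$.

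For $a\ge v_2$, this is equivalent to GAS by Theorem 1. For $a\in(v_1,v_2)$, the point $P$ is repelling and both properties fail. In the remaining cases both hold, by Lemma 4 and item 2. The claim on GES is Lemma 1.

For item 3, let $v^*$ be the supremum of the speeds at which $P$ is not GAS. These speeds include $(v_1,v_2)$ and, by Lemma 4, lie in $(v_1,\bar v]$. By Theorem 2 they include all of $(v_1,v^*)$. Lemma 1 then provides the periodic orbits.

Finally, suppose that $v^*>v_2$ and that $P$ is GAS at $v^*$. The break-away trajectory then enters $\mathcal D_{v^*}$ in finite time. By (P1), it enters $\mathcal D_a$ for all $a$ near $v^*$. Remark 1 gives GAS at these speeds, which contradicts what was just proved. $\square$

**Remark 2.** Equation (8) involves only $F'$. For law (2), global stability therefore depends on $\mu_S$ and $\mu_C$ only through $\mu_S-\mu_C$.

For the Gaussian law, the endpoint can be decided in every case. Put

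$$
\theta=\frac{k_vv_s}{\Delta},\qquad h(s)=2se^{-s^2},\qquad\text{so that}\qquad F'(v)=\frac{\Delta}{v_s}\big(\theta-h(v/v_s)\big).
$$

The maximum of $h$ is $\sqrt{2/e}$. For smaller $\theta$, the numbers $v_1/v_s$ and $v_2/v_s$ are the two positive roots of $h(s)=\theta$.

**Corollary 1.** *Consider law (2).*

1. *If $\theta\ge\sqrt{2/e}$, the equilibrium is GAS at every speed.*
2. *If $\sqrt6\,e^{-3/2}\le\theta<\sqrt{2/e}$, it is GAS if and only if $v_{ref}\notin(v_1,v_2)$.*
3. *If $\theta<\sqrt6\,e^{-3/2}$, then $v^*>v_2$, and it is GAS if and only if $v_{ref}\notin(v_1,v^*]$.*

**Proof.** Item 1 is item 2 of Theorem 3. Otherwise put $\alpha=v_2/v_s$. Since $h(\sqrt{3/2})=\sqrt6e^{-3/2}$, item 2 corresponds to $\alpha^2\le3/2$. For $0<\rho\le\alpha$,

$$
F(v_2+v_s\rho)-F(v_2-v_s\rho)=2\Delta\theta\rho\Big(1-e^{-\rho^2}\,\frac{\sinh2\alpha\rho}{2\alpha\rho}\Big).
$$

Comparing power series gives $\sinh w<we^{w^2/6}$ for $w>0$. So this expression is positive when $\alpha^2\le3/2$. Lemma 3 gives GAS at $v_2$, and Theorem 2 extends it to all larger speeds.

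If $\alpha^2>3/2$, then $\Phi'(v_2)=0$, $\Phi''(v_2)>0$ and $\Phi'''(v_2)<0$. The Hopf normal form at $a=v_2$ [18, §3.4] has radial part

$$
\dot r=-\tfrac12\Phi'(a)\,r-\tfrac1{16}\Phi'''(v_2)\,r^3+\cdots .
$$

The bifurcation is nondegenerate and subcritical, so periodic orbits exist for $a$ slightly above $v_2$. Thus $v^*>v_2$, and Theorem 3 concludes. $\square$

### 5.2. The critical speed at weak damping

For law (2), put $c=k_v/\sqrt{km}$, $\kappa=2\sqrt2\,\Gamma(5/4)/\pi\approx0.816$, and

$$
v_I=\frac{\Delta}{\sqrt{2\pi k_v\sqrt{km}}},\qquad v_{II}=v_s^{1/3}\Big(\frac{\kappa\Delta}{k_v}\Big)^{2/3}.
$$

The speed $v_I$ is the classical weak-damping estimate for static and kinetic friction [3]. The speed $v_{II}$ is the large-speed form of the first-order condition of [7], which is proved there for vanishing nonlinearity. The next theorem allows any ratio between them.

**Theorem 4.** *For law (2), as $(c,\theta)\to(0,0)$ in any manner,*

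$$
(1-o(1))\max\{v_I,v_{II}\}\le v^*\le(1+o(1))(v_I+v_{II}).
$$

*In particular, $v^*/v_{II}\to1$ as $k_v\to0$ with the other parameters fixed.*

To prepare the proof, rescale $x$ and $y$ so that $v_s=1$, and remove $F_C$ by Remark 2. With $b=c/\theta$,

$$
\Phi(x)=cx+be^{-x^2},\qquad \Phi'=c-bh,\qquad \pi c\,v_I^2=b^2/2,\qquad c\,v_{II}^{3/2}=\kappa b .
$$

An *arch* is an arc of (4) between two successive crossings of $x=a$. By (P3), it consists of two graphs $y_-(x)\le\Phi(x)\le y_+(x)$ that meet at its *tip*. Its width is $W=y_+-y_-$. The width and identity (9) below are also used in [9, 10].

**Lemma 5.** *Let $a>v_2$ and $c\le1$.*

1. *The area of an arch between the abscissa $x$ and the tip is at most $\pi W(x)^2/8$.*
2. *A left arch with tip at abscissa $\xi\ge0$ satisfies*
$$
2\sqrt{(a-\xi)^2-(a-x)^2}\le W(x)\le b(1-e^{-x^2})+cx+2\sqrt{2ax-x^2}.
$$
3. *A right arch has area at least $(1-c^2)\pi W(a)^2/8$.*

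**Proof.** Let $p_\pm=|y_\pm-\Phi|$ and $\nu=(p_+-p_-)/W$. From $y_\pm'=\pm(a-x)/p_\pm$ we obtain

$$
(W^2)'=\frac{8(a-x)}{1-\nu^2}. \tag{9}
$$

For $s$ between $x$ and the tip, this gives

$$
W(x)^2-W(s)^2\ge4(s-a)^2-4(x-a)^2\ge4(s-x)^2 .
$$

Integrating the resulting bound on $W(s)$ proves item 1. Taking $s=\xi$ proves the lower bound in item 2.

For the upper bound, note that $be^{-x^2}\le\Phi\le\eta:=b+cx$ on $[0,x]$. Wherever $y_+(s)>\eta$ with $s\le x$, we have $\frac{d}{ds}(y_+-\eta)^2\le2(a-s)$. Since $y_+(\xi)\le\eta$, it follows that $y_+(x)\le\eta+\sqrt{2ax-x^2}$. In the same way,

$$
y_-(x)\ge be^{-x^2}-\sqrt{2ax-x^2}. \tag{10}
$$

Subtracting proves item 2.

On a right arch, apply (5) with $\eta=\Phi(x)$ and Green's formula to the part beyond $x$. This gives

$$
\tfrac12\nu W^2=\tfrac12(p_+^2-p_-^2)=\int_x^{\rm tip}\Phi'W .
$$

Since $0\le\Phi'\le c$ there, item 1 yields $0\le\nu\le\bar\nu:=\pi c/4$. By (9), $W(x)^2\ge W(a)^2-4(x-a)^2/(1-\bar\nu^2)$. The area is thus at least $\sqrt{1-\bar\nu^2}\,\pi W(a)^2/8$, which proves item 3. $\square$

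**Proof of Theorem 4.** As $\theta\to0$, we have $v_2\to\infty$ and $v_2=O(\sqrt{\log(1/\theta)})=o(v_{II})$.

*Upper bound.* Take $a=v^*$. By Corollary 1, Theorem 1 and Lemma 2, system (4) has a periodic orbit. The divergence theorem gives $\int\Phi'W=0$ over this orbit. Hence its smallest abscissa is below $v_2$, and its area $A$ satisfies $cA=b\int hW$.

Items 2 and 3 of Lemma 5 give $A\ge(1-c^2)\pi(a-v_2)^2$. Since $W$ decreases for $x>a$, item 2 also gives $W(x)\le b(1-e^{-x^2})+cx+2\sqrt{2ax}$ on the whole orbit. Moreover,

$$
\int_0^\infty h\,(1-e^{-x^2})\,dx=\tfrac12,\qquad \int_0^\infty h\,x\,dx<1,\qquad \int_0^\infty h\sqrt x\,dx=\Gamma(5/4). \tag{11}
$$

Therefore

$$
(1-c^2)(a-v_2)^2\le(1+2\theta)v_I^2+v_{II}^{3/2}\sqrt a .
$$

If $a\ge v_I+v_{II}$, then $v_2=o(a)$, and the right side is at most $(1+2\theta)\,a\,(v_I+v_{II})$. The upper bound follows.

*Lower bound.* Take $a>v^*$, so that $0<\Phi'(a)<c$. The solution of (4) through $B$ is bounded in forward time by (P1). In backward time it is bounded while $x\le a$, by the argument for (10). By (P4), it forms a left arch with tip $B$, followed by a right arch.

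The right arch ends above the starting point of the left one. Otherwise the solution would return to $x=0$, as in Step 3 of Theorem 1, contradicting GAS. So $E_{\Phi(a)}$ has negative variation along the two arches, and (5) with Green's formula gives $\int\Phi'W>0$. Both arches have width at most $b+ca+2a$ at $x=a$. Item 1 of Lemma 5 then yields

$$
b\int_0^ahW\le\pi c\,\Big(a+\frac{ca+b}{2}\Big)^2 .
$$

On the left arch, $W(x)\ge2\sqrt{2ax-x^2}$. Since $y_+$ increases, we also have $W(x)\ge\Phi(0)-\Phi(x)=b(1-e^{-x^2})-cx$. Using (11) and $a>v_2\to\infty$, we obtain, uniformly in $a>v^*$,

$$
(1-o(1))\max\big\{v_I^2,\ v_{II}^{3/2}\sqrt a\big\}\le\Big(a+\frac{ca+b}{2}\Big)^2 .
$$

Since $b=\sqrt{2\pi c}\,v_I=o(v_I)$, the first term gives $a\ge(1-o(1))v_I$. Hence $b=o(a)$, and the second term gives $a\ge(1-o(1))v_{II}$. Letting $a\downarrow v^*$ proves the lower bound.

The last claim follows because $v_I/v_{II}$ is proportional to $k_v^{1/6}$. $\square$

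## 6. Numerical Example

The example of [1] uses $m=1$, $g=9.81$, $v_s=0.8$, $\mu_C=0.2997$, $\mu_S=0.5994$, $k=2$ and $k_v=1$. Thus $\Delta\approx2.9401$ and $\theta\approx0.2721$. This is below $\sqrt6e^{-3/2}\approx0.5466$, so item 3 of Corollary 1 applies, with $v_1\approx0.111$ and $v_2\approx1.250$ m/s.

The function in (7) is $v+\frac\Delta2e^{-v^2/0.64}$. It increases, decreases, and then increases again. Its local maximum, at $v\approx0.2378$, is approximately $1.5835$, and its value at $v_2$ is approximately $1.378$. The equilibrium is therefore GAS exactly on $(0,v_1]\cup(v^*,\infty)$, with

$$
v_2<v^*<1.584\ \text{m/s}.
$$

| Speed (m/s) | Conclusion in [1] | Conclusion here |
|---|---|---|
| $0<v_{ref}<v_1$ | locally asymptotically stable | GES |
| $v_1<v_{ref}<v_2$ | unstable | a periodic orbit exists |
| $v_2<v_{ref}\le v^*$ | locally asymptotically stable | not GAS: a periodic orbit exists |
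| $v^*<v_{ref}<9.59$ | locally asymptotically stable | GES |
| $v_{ref}\ge9.59$ | GAS | GES |

These conclusions use no numerical integration. The first row proves the global exponential stability that the simulations of [1] suggest at $0.07$ m/s. The stick-slip simulated there at $1.45$ m/s, and the describing-function estimate of $1.51$ m/s, are both consistent with our bounds on $v^*$.

## 7. Conclusion

Under Assumptions 1 and 2, one trajectory decides whether steady sliding is globally asymptotically stable, and the speeds at which it is not form an interval. This replaces the sufficient condition of [1] by a necessary and sufficient one, for every choice of the parameters of that model.

Some questions remain open. When $v^*>v_2$, we characterize $v^*$ through (8) and bound it, but we have no exact closed formula for it. We have not counted the periodic orbits. Finally, the proofs are planar, so models with additional states would need other arguments.
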